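\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{rem}{Remark}[section]
\newcommand{\T}{\top}
\newcommand{\N}{\mathrm{N}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\Inf}{\mathcal{I}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\RR}{\mathbb{R}}
\allowdisplaybreaks
\title{Exact worst-case coverage of two-stage Bayesian inference for high-dimensional multivariate binary responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Studies with thousands of binary outcomes are often analyzed by fitting a multivariate probit model in two stages. For the bigMVP method of Chakraborty, Ou and Dunson, credible intervals for a correlation $\rho$ are known to undercover when the number of covariates $p$ is fixed, by an amount that depends on the design and on the unknown regression coefficients. We determine the worst case exactly. Over all dimensions, designs and coefficients, the supremum of the ratio of sampling variance to posterior variance is $1+K(\rho)$, where $K$ solves an explicit optimization problem in three real variables. We prove that $K(\rho)$ has order $\rho^2(1-\rho^2)^{-1/2}$, with sharp constants near $0.06$ both as $\rho\to0$ and as $|\rho|\to1$. The loss of coverage is therefore uniformly small for moderate correlations, but can be nearly total for extreme ones. We also extend the Bernstein--von Mises theorem for bigMVP to all pairs of outcomes simultaneously and to growing $p$. For balanced designs the coverage formula holds when $p=o(n^{1/2})$, and this range cannot be enlarged.
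\end{abstract}

\section{Introduction}

Species surveys, microbiome studies and genetic panels record a large number $q$ of binary outcomes on each of $n$ samples, along with $p$ covariates. The multivariate probit (MVP) model describes such data through one probit regression per outcome and a latent correlation matrix. Its likelihood involves $q$-dimensional Gaussian integrals, which makes full Bayesian inference impractical for large $q$.

Chakraborty, Ou and Dunson (2021), hereafter COD, proposed the two-stage method bigMVP, which needs only univariate and bivariate probit likelihoods. For fixed $p$ and one outcome or pair at a time, they proved that the posteriors of both stages are asymptotically normal (their Theorems 3.5 and 3.7). They also showed that the second-stage posterior variance is too small, and gave the limiting coverage of its credible intervals (their Theorem 3.9). Their bound on the variance ratio grows linearly in $p$ and depends on the design and the true coefficients. In their simulations, however, the ratio was close to one. They conjectured that the structure of the MVP model keeps the relevant score covariances small, and they left the intervals uncorrected.

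The asymptotic variance of a two-stage estimator goes back to Murphy and Topel (1985). Such estimators were studied by Olsson (1979) for polychoric correlations, by Joe (2005) for copulas, and by Ting, Wright and Zhou (2022) for the MVP model. Pompe, Kasprzak and Jacob (2021) prove a Bernstein--von Mises theorem for the related cut posteriors in fixed dimension. In growing dimension, Katsevich (2023), building on Kasprzak, Giordano and Broderick (2022), shows that $p^2\ll n$ suffices for posterior normality in canonical generalized linear models, up to a model-dependent factor. The same threshold governs the bias of plug-in estimators in Portnoy (1988), Cattaneo, Jansson and Ma (2019) and Lin et al.\ (2024). We know of no earlier result that says how large the undercoverage of a two-stage MVP interval can be.

This article answers that question. Our main result, Theorem \ref{thm:exact}, gives the exact supremum of the variance ratio over all dimensions, designs and regression coefficients. Theorem \ref{thm:size} finds its order in $\rho$ and the sharp constants at both ends of the range. Nominal 95\% intervals always have limiting coverage at least 94.5\% if $|\rho|\le0.3$, and at least 92.7\% if $|\rho|\le 0.5$. As $|\rho|\to1$, a single covariate with three levels can drive the coverage to zero. The explanation conjectured by COD is thus valid for moderate correlations, but not uniformly in $\rho$. To make these statements apply with many covariates, Theorem \ref{thm:second} extends the second-stage limit theory of COD to growing $p$ and to all pairs at once. Theorem \ref{thm:sharp} shows that its condition on $p$ for coverage is sharp.

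\section{bigMVP}

In the MVP model, $y_{ij}=1(z_{ij}>0)$, where the vectors $z_i\sim\N(B^\T x_i,\Sigma)$ are independent for $i=1,\dots,n$. Here $B=(\beta_1,\dots,\beta_q)$ is $p\times q$ and $\Sigma=(\sigma_{jk})$ is a correlation matrix. The matrix $X$ with rows $x_i^\T$ is nonrandom. We write $r_{ij}=2y_{ij}-1$, and $\phi,\Phi$ for the standard normal density and distribution function. We now recall the method of COD.

\subsection{First-stage inference}

Given a prior density $\Pi_j$, the first-stage posterior is
\[
\Pi_j^*(\beta_j)\propto\Pi_j(\beta_j)\prod_{i=1}^n\Phi(r_{ij}x_i^\T\beta_j).
\]
It is replaced by $\N(\hat\beta_j,H_j)$, where $\hat\beta_j$ is the mode and $H_j^{-1}$ is the Hessian of $-\log\Pi_j^*$ at the mode.

\subsection{Second-stage inference}

Consider two outcomes with linear predictors $a,b$ and latent correlation $\rho$. Let $P_r(a,b;\rho)$ be the probability that their signs equal $r\in\{\pm1\}^2$. For $\nu\in\RR^2\times[0,\infty)^2$ put
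\[
\tilde P_r(\sigma,\nu)=P_r\Big(\frac{\nu_1}{\sqrt{1+\nu_3}},\frac{\nu_2}{\sqrt{1+\nu_4}};\frac{\sigma}{\sqrt{(1+\nu_3)(1+\nu_4)}}\Big).
\]
For the pair $(j,k)$, let $r_i=(r_{ij},r_{ik})$ and $\hat\nu_i=(x_i^\T\hat\beta_j,\,x_i^\T\hat\beta_k,\,x_i^\T H_jx_i,\,x_i^\T H_kx_i)$. Given a prior density $\Pi_{jk}$ on $(-1,1)$, the second-stage posterior is
\[
\Pi^*_{jk}(\sigma)\propto\Pi_{jk}(\sigma)e^{L_{jk}(\sigma)},\qquad L_{jk}(\sigma)=\sum_{i=1}^n\log\tilde P_{r_i}(\sigma,\hat\nu_i).
\]
Let $\hat\sigma_{jk}$ and $\hat s_{jk}^2$ be its mean and variance. The reported interval is $\hat\sigma_{jk}\pm z_\alpha\hat s_{jk}$, where $z_\alpha=\Phi^{-1}(1-\alpha/2)$.

\section{Theory}

The data follow the MVP model with parameters $(B^*,\Sigma^*)$. These parameters, the design, the priors, $p$ and $q\ge2$ may all change with $n$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_1$ for the $L^1$ distance between densities. All proofs are in the supplementary materials.

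\subsection{Assumptions}

The constant $M>1$ below does not depend on $n$.

\begin{assumption}[Regularity]\label{as:1}
For all $i$ and $j\ne k$, $|x_i^\T\beta_j^*|\le M$ and $|\sigma_{jk}^*|\le1-1/M$.
\end{assumption}

\begin{assumption}[Priors]\label{as:2}
Each $V_j=-\log\Pi_j$ is twice continuously differentiable, with $0\preceq\nabla^2V_j\preceq MX^\T X/n$ and $\|(X^\T X)^{-1/2}\nabla V_j(\beta_j^*)\|^2\le M/n$. Each $\Pi_{jk}$ satisfies $\Pi_{jk}(\sigma^*_{jk})\ge1/M$ and is continuous at $\sigma_{jk}^*$, uniformly in $n,j,k$.
\end{assumption}

\begin{assumption}[Design matrix]\label{as:3}
The matrix $X$ has rank $p$, and $p\bar l\to0$, where $l_i=x_i^\T(X^\T X)^{-1}x_i$ and $\bar l=\max_il_i$.
\end{assumption}

The leverages $l_i$ sum to $p$. We call the design balanced if $\bar l=O(p/n)$, and Assumption \ref{as:3} then reads $p=o(n^{1/2})$. The design assumption of COD has fixed $p$ and implies $\bar l=O(1/n)$. Unlike theirs, our design need not converge. Our condition on $\Pi_j$ asks for more than their local continuity condition. It covers the Gaussian priors that they use whenever the eigenvalues of $X^\T X/n$ are bounded below.

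\subsection{First-stage Analysis}

\begin{theorem}\label{thm:first}
Suppose Assumptions \ref{as:1}--\ref{as:3} hold.

(a) If $\bar l\log q\to0$, there is a constant $C$ such that, with probability tending to one,
\[
\max_{j\le q}\|\Pi_j^*-\N(\hat\beta_j,H_j)\|_1\le C(p\bar l)^{1/2}.
\]

(b) For any $q$, and any sequences of indices $j$ and nonzero vectors $v\in\RR^p$,
\[
v^\T(\hat\beta_j-\beta_j^*)/(v^\T H_jv)^{1/2}\xrightarrow{d}\N(0,1).
\]
\end{theorem}

The first-stage intervals therefore keep their nominal coverage. Part (a) uses the log-Sobolev method of Kasprzak et al.\ (2022) and Katsevich (2023), and for balanced designs it has the same rate $p/\sqrt n$. We include it because the estimates in its proof are the input to the second stage.

\subsection{Second-Stage Analysis}

Fix $\rho\in(-1,1)$. Let $f=\phi_\rho(a,b)$ be the standard bivariate normal density with correlation $\rho$, and let $\kappa=\kappa(a,b)$ be the Pearson correlation of the two binary outcomes. Put $w(x)=\phi(x)^2/\{\Phi(x)\Phi(-x)\}$, $w_1=w(a)$ and $w_2=w(b)$. Define the following functions of $(a,b)$:
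\begin{gather*}
S=\sum_r\frac1{P_r},\qquad \Inf=f^2S,\qquad \Lambda=\log\frac{P_{++}P_{--}}{P_{+-}P_{-+}},\\
g=\Big(\frac{\partial_a\Lambda}{\sqrt{w_1S}},\frac{\partial_b\Lambda}{\sqrt{w_2S}}\Big)^\T,\qquad
\Gamma=\begin{pmatrix}1&\kappa\\ \kappa&1\end{pmatrix}.
\end{gather*}
Here $\Inf$ is the information about $\rho$ in one observation. The vector $g$ measures how the log odds ratio $\Lambda$ responds to the margins. It appears because the odds ratio is orthogonal to the margins, a classical fact; see Palmgren (1989).

A \emph{configuration} $\mathcal D=(G,\beta_1,\beta_2)$ consists of two vectors in $\RR^p$ and a finitely supported distribution $G$ on $\RR^p$ with $E_G(xx^\T)$ nonsingular. The dimension $p$ is arbitrary. Evaluating the functions above at $(a,b)=(x^\T\beta_1,x^\T\beta_2)$, we set, for $j=1,2$,
\begin{equation}\label{eq:def}
\begin{gathered}
R=E_G\Inf,\qquad R_j=E_G(w_jxx^\T),\qquad Q_j=E_G(\sqrt{\Inf w_j}\,g_jx),\\
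\eta_j=\sqrt{w_j}\,x^\T R_j^{-1}Q_j,\qquad \Delta_\rho(\mathcal D)=E_G(\eta^\T\Gamma\eta)/R.
\end{gathered}
\end{equation}
Let $R_{jk}$ and $\Delta_{jk}$ be the values of $R$ and $\Delta_\rho$ at $\rho=\sigma_{jk}^*$, for the coefficients $\beta_j^*,\beta_k^*$ and the empirical distribution of the $x_i$. Expanding the quadratic form shows that $(1+\Delta_{jk})/R_{jk}$ is the variance $\tau_{jk}$ of COD, before passing to the limit in $n$.

\begin{theorem}\label{thm:second}
Suppose Assumptions \ref{as:1}--\ref{as:3} hold.

(a) If $\bar l\log q\to0$, then in probability
\[
\max_{j<k}\|\Pi_{jk}^*-\N(\hat\sigma_{jk},\hat s_{jk}^2)\|_1\to0,\qquad \max_{j<k}|nR_{jk}\hat s_{jk}^2-1|\to0.
\]

(b) For any $q$,
\[
\max_{j<k}\sup_{z\in\RR}\Big|\pr\Big(\frac{\hat\sigma_{jk}-\sigma_{jk}^*}{\hat s_{jk}}\le z\Big)-\Phi\Big(\frac{z}{\sqrt{1+\Delta_{jk}}}\Big)\Big|\to0 .
\]
\end{theorem}

For balanced designs, all $q(q-1)/2$ Gaussian approximations are accurate together once $p(p+\log q)=o(n)$. Each interval has coverage $2\Phi\{z_\alpha(1+\Delta_{jk})^{-1/2}\}-1+o(1)$ once $p=o(n^{1/2})$. The next result shows that this formula can fail when $p$ has order $n^{1/2}$.

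\begin{theorem}\label{thm:sharp}
Let the columns of $X$ be the indicators of $p$ groups of equal size, with $p/\sqrt n\to\omega\in(0,\infty)$. Let $q=2$, $B^*=0$ and $\sigma_{12}^*=\rho\in(-1,1)$, and take $\Pi_j=\N(0,p\Id_p)$ and $\Pi_{12}$ uniform. Then $\Delta_{12}=0$, but
\[
\frac{\hat\sigma_{12}-\rho}{\hat s_{12}}\xrightarrow{d}\N\left(\frac{2\omega(\pi\rho-\arcsin\rho)}{\sqrt{(1-\rho^2)(\pi^2-4\arcsin^2\rho)}},\,1\right).
\]
The mean is nonzero for every $\rho\ne0$.
\end{theorem}

\subsection{Worst-Case Coverage}

It remains to find how large $\Delta_{jk}$ can be. Let $\kappa_*=(2/\pi)\arcsin|\rho|$, which is the maximum of $|\kappa|$ by Lemma \ref{lem:h}. Define
\begin{equation}\label{eq:K}
K(\rho)=\inf_{\lambda>1+\kappa_*}\ \sup_{(a,b)\in\RR^2}\ \frac{\lambda^2}{4}\,g^\T(\lambda\Id_2-\Gamma)^{-1}g .
\end{equation}
This expression involves only a single $2\times2$ table, with no covariates.

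\begin{theorem}\label{thm:exact}
For every $\rho\in(-1,1)$,
\[
\sup_{\mathcal D}\Delta_\rho(\mathcal D)=K(\rho)<\infty,
\]
where the supremum is over all configurations in all dimensions. It is unchanged if we require that $p=5$, that the first covariate is an intercept, and that $G$ has at most twelve support points.
\end{theorem}

Neither adding covariates nor making the outcomes rare can push the asymptotic variance ratio above $1+K(\rho)$. To describe the size of $K$, write
\[
s=\sqrt{1-\rho^2},\qquad\gamma=\frac\rho s,\qquad h(x)=\frac{\phi(x)}{\Phi(x)\Phi(-x)},\qquad \Psi(t)=t\Phi(t)+\phi(t),
\]
and
\[
J(t)=\frac{\Phi(t)/\Psi(t)-\Phi(-t)/\Psi(-t)}{\{1/\Psi(t)+1/\Psi(-t)\}^{1/2}}.
\]

\begin{theorem}\label{thm:size}
The function $K$ is even and continuous, and
\begin{equation}\label{eq:explicit}
K(\rho)\le2(1+\kappa_*)\Big[\min\big\{|\gamma|/3,\ (|\gamma|/2)^{1/2}\big\}+s^{-1/2}-1\Big]^2 .
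\end{equation}
The ratio $sK(\rho)/\rho^2$ is bounded away from zero and infinity on $0<|\rho|<1$. Its limits as $\rho\to0$ and as $|\rho|\to1$ are, respectively,
\[
c_0=\sup_{a,b}\Big\{\frac{h'(a)^2}{h(a)^2}w(b)+\frac{h'(b)^2}{h(b)^2}w(a)\Big\},\qquad c_1=\sqrt{\frac\pi8}\,\sup_tJ(t)^2 .
\]
\end{theorem}

Numerically, $c_0\approx0.064$ and $c_1\approx0.062$; no proof uses these two values. Inequality \eqref{eq:explicit} gives $K\le0.040$ for $|\rho|\le0.3$ and $K\le0.191$ for $|\rho|\le0.5$. With the following corollary, these yield the coverage guarantees stated in the introduction.

\begin{corollary}\label{cor}
Consider all sequences of problems that satisfy Assumptions \ref{as:1}--\ref{as:3} for some $M$ and have $\sigma^*_{jk}=\rho$. The infimum over these sequences of $\liminf_n\pr(|\hat\sigma_{jk}-\rho|\le z_\alpha\hat s_{jk})$ equals
\[
2\Phi\big\{z_\alpha/\sqrt{1+K(\rho)}\big\}-1 .
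\]
Moreover, let $k_0:(-1,1)\to(0,\infty)$ be continuous. The intervals $\hat\sigma_{jk}\pm z_\alpha k_0(\hat\sigma_{jk})\hat s_{jk}$ have lower limiting coverage at least $1-\alpha$, for every $\rho$ and every such sequence, if and only if $k_0\ge\sqrt{1+K}$ everywhere.
\end{corollary}

Thus $\sqrt{1+K}$ is the smallest valid widening factor of this form. It does not depend on the data set, so it can be tabulated once and applied at constant cost per pair.

\begin{rem}\label{rem}
A very simple design already attains the order $1/s$ as $\rho\to1$. Let $x=(1,u)^\T$ with $u$ uniform on $\{-1,0,1\}$, and let $\beta_1=(0,0)^\T$ and $\beta_2=(s,1)^\T$. Then $s\Delta_\rho$ stays bounded away from zero, so the large-sample coverage tends to zero as $\rho\to1$. All linear predictors in this example lie in $[-1,2]$.
\end{rem}

\section{Discussion}

The number of covariates and the strength of the correlation affect bigMVP in different ways. The variance inflation is at most $K(\rho)$ for every $p$. The cost of many covariates is a bias, which can become visible at $p\asymp n^{1/2}$. This supports using the uncorrected intervals for moderate correlations and widening them for strong ones.

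Some questions remain open. The bound \eqref{eq:explicit} has the correct order but conservative constants. The closeness of $c_0$ and $c_1$ suggests that $K(\rho)$ is near $\rho^2/(16s)$ throughout, which we have not proved. Our coverage statements concern individual intervals. They also keep $M$ fixed as $n$ grows, so outcomes with a bounded number of occurrences need a separate analysis.

\section*{References}
\begingroup\small\parindent0pt\parskip3pt
Cattaneo, M. D., Jansson, M. and Ma, X. (2019). Two-step estimation and inference with possibly many included covariates. \emph{Rev. Econ. Stud.} 86, 1095--1122.

Chakraborty, A., Ou, R. and Dunson, D. B. (2021). Bayesian inference on high-dimensional multivariate binary responses. arXiv:2106.02127.

Joe, H. (2005). Asymptotic efficiency of the two-stage estimation method for copula-based models. \emph{J. Multivariate Anal.} 94, 401--419.

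Kasprzak, M. J., Giordano, R. and Broderick, T. (2022). How good is your Laplace approximation of the Bayesian posterior? arXiv:2209.14992.

Katsevich, A. (2023). Improved dimension dependence in the Bernstein--von Mises theorem via a new Laplace approximation bound. arXiv:2308.06899.

Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. \emph{Canad. J. Math.} 12, 363--366.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Murphy, K. M. and Topel, R. H. (1985). Estimation and inference in two-step econometric models. \emph{J. Bus. Econ. Statist.} 3, 370--379.

Olsson, U. (1979). Maximum likelihood estimation of the polychoric correlation coefficient. \emph{Psychometrika} 44, 443--460.

Owen, D. B. (1956). Tables for computing bivariate normal probabilities. \emph{Ann. Math. Statist.} 27, 1075--1090.

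Palmgren, J. (1989). Regression models for bivariate binary responses. UW Biostatistics Working Paper 101.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. \emph{Biometrika} 41, 351--360.

Pompe, E., Kasprzak, M. J. and Jacob, P. E. (2021). Asymptotics of cut distributions and robust modular inference using Posterior Bootstrap. arXiv:2110.11149.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} 16, 356--366.

Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. \emph{Ann. Math. Statist.} 24, 130--132.

Ting, B., Wright, F. and Zhou, Y.-H. (2022). Fast multivariate probit estimation via a two-stage composite likelihood. \emph{Statistics in Biosciences}; arXiv:2004.09623.
\par\endgroup

\newpage
\setcounter{section}{0}\setcounter{equation}{0}
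\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}\Large\bf Supplementary materials\end{center}

We use two classical facts. The function $m=\phi/\Phi=(\log\Phi)'$ is convex and satisfies $-1<m'<0$ (Sampford, 1953). Also $\partial_\rho P_r=r_1r_2f$ (Plackett, 1954). In Sections \ref{s:first} and \ref{s:second}, the positive constants $c,C$ depend only on $M$ and on the modulus of continuity in Assumption \ref{as:2}. Three lemmas are proved in Section \ref{s:aux}, independently of the theorems.

\section{Proofs of results in the main document}

\subsection{Proof of Theorem \ref{thm:first}}\label{s:first}

The method and the assumptions are invariant under linear reparametrization, so we take $X^\T X=\Id_p$. Then
\begin{equation}\label{eq:basic}
\|x_i\|^2=l_i,\qquad\sum_il_i^2\le p\bar l,\qquad\Big\|\sum_ie_ix_i\Big\|^2\le\sum_ie_i^2\quad\text{for all real }e_i .
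\end{equation}
Let $\psi_{ij}$ and $\psi'_{ij}$ be the first two derivatives of $\mu\mapsto\log\Phi(r_{ij}\mu)$ at $x_i^\T\beta_j^*$, and let $w_{ij}=w(x_i^\T\beta_j^*)$. These variables are bounded, with $E\psi_{ij}=0$ and $E\psi_{ij}^2=-E\psi_{ij}'=w_{ij}$. Put
\[
u_j=\sum_i\psi_{ij}x_i,\qquad A_j=\sum_iw_{ij}x_ix_i^\T,\qquad F_j=-\log\Pi_j^*.
\]
We have $c\Id\preceq A_j\preceq\Id$, and $0\preceq\nabla^2F_j\preceq C\Id$ everywhere. On the ball $\|\beta-\beta_j^*\|\le2\bar l^{-1/2}$, all linear predictors lie in $[-M-2,M+2]$, so $\nabla^2F_j\succeq c\Id$ there.

\medskip\noindent\textbf{Localization.}
Suppose $\bar l\log q\to0$, and choose $d\to\infty$ with $d\ge p+\log q$ and $\bar ld\to0$. Hoeffding's inequality gives $\pr(v^\T u_j>z)\le e^{-cz^2}$ for unit vectors $v$ and $z>0$. Take a union bound over $j$ and over a $1/2$-net of the sphere with at most $5^p$ points. With probability tending to one, we obtain $\max_j\|\nabla F_j(\beta_j^*)\|\le C\sqrt d=o(\bar l^{-1/2})$. On this event, strong convexity on the ball yields
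\begin{equation}\label{eq:loc}
\|\hat\beta_j-\beta_j^*\|\le C\sqrt d,\qquad\max_i|x_i^\T(\hat\beta_j-\beta_j^*)|\le C(\bar ld)^{1/2},\qquad c\Id\preceq H_j\preceq C\Id
\end{equation}
for every $j$.

\medskip\noindent\textbf{Part (a).}
Work on this event and drop $j$. Write $z=\beta-\hat\beta$ and $\mathcal B=\{\|z\|\le\bar l^{-1/2}\}$. By Markov's inequality, $\N(\hat\beta,H)$ gives mass at most $Cp\bar l$ to $\mathcal B^c$. The same holds for $\Pi^*$. Indeed, convexity gives $z^\T\nabla F(\beta)\ge0$ everywhere and $z^\T\nabla F(\beta)\ge c/\bar l$ on $\mathcal B^c$, while integration by parts gives $E_{\Pi^*}\{z^\T\nabla F(\beta)\}=p$.

We use the following consequence of the log-Sobolev and Pinsker inequalities (Katsevich, 2023, Lemma 2.11). If $\mu\propto e^{-F}$ and $\hat\mu\propto e^{-\hat F}$ are densities on a ball, with $F,\hat F\in C^2$ and $\nabla^2F\succeq c\Id$, then
\[
\|\mu-\hat\mu\|_1^2\le c^{-1}E_{\hat\mu}\|\nabla F-\nabla\hat F\|^2 .
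\]
On $\mathcal B$, Taylor's theorem, \eqref{eq:basic} and Assumption \ref{as:2} give
\[
\|\nabla F(\beta)-H^{-1}z\|^2\le C\sum_i(x_i^\T z)^4+C\|z\|^2/n^2 .
\]
Under $\N(\hat\beta,H)$ the right side has mean at most $C\sum_il_i^2+Cp/n^2\le Cp\bar l$. Applying the inequality to the two distributions conditioned on $\mathcal B$ proves (a).

\medskip\noindent\textbf{Part (b).}
Only one outcome is involved, so we may take $q=2$, and \eqref{eq:loc} applies. Drop $j$, and put $z_0=A^{-1}u$ and $\zeta_i=\psi_i'+w_i$. Then $\|z_0\|=O_P(\sqrt p)=o_P(\bar l^{-1/2})$. A Taylor expansion gives, with probability tending to one,
\[
\|\nabla F(\beta^*+z_0)\|\le\Big\|\sum_{i,k}x_i\zeta_i(x_i^\T A^{-1}x_k)\psi_k\Big\|+C\Big\{\sum_i(x_i^\T z_0)^4\Big\}^{1/2}+\frac C{\sqrt n}+\frac{C\|z_0\|}n .
\]
By \eqref{eq:basic}, the terms with $i=k$ sum to a vector of squared norm at most $C\sum_il_i^2$. The terms with $i\ne k$ are centered, and two of them are uncorrelated unless they have the same unordered pair of indices. Their sum therefore has second moment at most
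\[
C\sum_{i,k}l_i(x_i^\T A^{-1}x_k)^2\le C\sum_il_i^2.
\]
Hoeffding's inequality also gives $E(x_i^\T z_0)^4\le Cl_i^2$. Hence $\|\nabla F(\beta^*+z_0)\|=o_P(1)$, and strong convexity implies
\begin{equation}\label{eq:lin}
\|\hat\beta_j-\beta_j^*-A_j^{-1}u_j\|=o_P(1),\qquad\|\hat\beta_j-\beta_j^*\|=O_P(\sqrt p).
\end{equation}
The squared Frobenius norm of $\sum_i\zeta_ix_ix_i^\T$ has mean at most $Cp\bar l$. Together with \eqref{eq:loc}, this gives $\|H^{-1}-A\|=o_P(1)$. Finally, $v^\T z_0/(v^\T A^{-1}v)^{1/2}$ has variance one and is a sum of independent centered terms bounded by $C\bar l^{1/2}$. Lindeberg's theorem completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:second}}\label{s:second}

Since $\bar l\ge1/n$, the condition in (a) implies $\log q=o(n)$. Part (a) then follows from \eqref{eq:loc} and Lemma \ref{lem:laplace}.

For (b), it suffices to treat an arbitrary sequence of pairs. Each posterior uses only two outcomes, so we take $q=2$, and (a) applies. Let $U_i=r_{i1}r_{i2}f/P_{r_i}$ be the score for $\rho$ at the truth. Let $U_{i1}'$ and $U_{i2}'$ be its derivatives in $a$ and $b$. The information identity gives
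\[
-EU_{i1}'=f\sum_rr_1r_2\frac{\partial_aP_r}{P_r}=f\,\partial_a\Lambda=\sqrt{\Inf w_1}\,g_1,
\]
and similarly for $U_{i2}'$. Thus $\sum_iU_{ij}'x_i$ has mean $-nQ_j$. By \eqref{eq:basic}, $\|nQ_j\|\le C\sqrt n$, and the sum lies within $O_P(\sqrt p)$ of its mean.

Expand $L_{12}'(\sigma_{12}^*)$ in the $\hat\nu_i$. With probability tending to one, the error after retaining the terms linear in $\hat\beta_j-\beta_j^*$ is at most
\[
C\sum_{i,j}\big[\{x_i^\T(\hat\beta_j-\beta_j^*)\}^2+x_i^\T H_jx_i\big]=O_P(p).
\]
Note that $p^2/n\le p\bar l\to0$ and $A_j=nR_j$. Using \eqref{eq:lin}, we obtain
\begin{align*}
L_{12}'(\sigma_{12}^*)&=\sum_iU_i-\sum_{j=1}^2nQ_j^\T(\hat\beta_j-\beta_j^*)+O_P(p)\\
&=\sum_i\Big\{U_i-\sum_{j=1}^2\eta_j(x_i)\frac{\psi_{ij}}{\sqrt{w_{ij}}}\Big\}+o_P(\sqrt n).
\end{align*}
The variable $\psi_{ij}/\sqrt{w_{ij}}$ is the standardized $y_{ij}$, and $E(U_i\mid y_{ij})=0$. The last sum therefore has variance $nR_{12}(1+\Delta_{12})$, which lies in $[cn,Cn]$. Its terms are independent, centered, and bounded by $C(n\bar l)^{1/2}=o(\sqrt n)$. Lindeberg's theorem, part (a) and \eqref{eq:score} prove (b). \qed

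\subsection{Proof of Theorem \ref{thm:sharp}}

The functions $\Lambda$, $f$ and $S$ are unchanged under $(a,b)\mapsto(-a,-b)$, so their gradients vanish at the origin. In particular $\Delta_{12}=0$. At the origin,
\[
\kappa=(2/\pi)\arcsin\rho,\quad P_r=(1+r_1r_2\kappa)/4,\quad f_0=1/(2\pi s),\quad S_0=16/(1-\kappa^2),
\]
and $R_{12}=f_0^2S_0$.

Let $N=n/p$ and $\varepsilon=(N^{-1}\log n)^{1/2}$, so that $N\varepsilon^3\to0$. By Hoeffding's inequality, with probability tending to one the empirical cell frequencies $\bar P_r$ of every group are within $\varepsilon$ of their means. We work on this event, and all remainders below are uniform over groups.

Let $1/2+u$ and $1/2+v$ be the proportions of ones for the two outcomes in a group, and put $a=\Phi^{-1}(1/2+u)$ and $b=\Phi^{-1}(1/2+v)$. The first stage factorizes over groups. Its modes are $a+O(\varepsilon/n)$ and $b+O(\varepsilon/n)$, and its variances are $\{\pi/2+o(1)\}/N$. Hence Lemma \ref{lem:laplace} applies, and
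\[
\tilde P_r(\rho,\hat\nu)=P_r(a,b;\rho)-r_1r_2\frac{\pi\rho f_0}{2N}+o(1/N).
\]
Since $(a,b)$ matches the empirical margins, $\bar P_r=P_r(a,b;\rho)+r_1r_2e$ for some $e=O(\varepsilon)$. Because $\sum_r\partial_\sigma\tilde P_r=0$, the contribution of the group to $L_{12}'(\rho)$ is
\begin{equation}\label{eq:group}
N\sum_r(\bar P_r-\tilde P_r)\frac{\partial_\sigma\tilde P_r}{\tilde P_r}=f_0S_0\Big(Ne+\frac{\pi\rho f_0}2\Big)+o(1).
\end{equation}
Here we used $\partial_\sigma\tilde P_r/\tilde P_r=r_1r_2f(a,b)/P_r(a,b;\rho)+O(1/N)$ and $(fS)(a,b)=f_0S_0+O(\varepsilon^2)$.

As a function of $(u,v)$, $P_{++}$ has $u$-derivative $\Phi\{(b-\rho a)/s\}$. At zero, its first derivatives are therefore $1/2$, its pure second derivatives are $-\rho/s$, and its mixed derivative is $1/s$. It follows that
\[
Ne=\sum_{i\text{ in the group}}\frac{r_{i1}r_{i2}-\kappa}4+\pi f_0N(\rho u^2+\rho v^2-2uv)+o(1).
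\]
Unconditionally, the quadratic terms are independent over groups, with bounded variance and mean $\pi f_0(\rho-\kappa)/2$. Summing \eqref{eq:group} over groups gives
\[
L_{12}'(\rho)=f_0S_0\sum_{i=1}^n\frac{r_{i1}r_{i2}-\kappa}4+pR_{12}(\pi\rho-\arcsin\rho)+o_P(p).
\]
The first term is a centered i.i.d.\ sum with variance $nR_{12}$. The result follows from Lemma \ref{lem:laplace} and the identity $R_{12}=4/\{s^2(\pi^2-4\arcsin^2\rho)\}$. \qed

\subsection{Proof of Theorem \ref{thm:exact}}

We first bound $\Delta_\rho$ by keeping only one scalar consequence of the $2p$ equations that define $\eta$. We then solve the relaxed problem by Lagrange duality, in the spirit of the equivalence theorems of optimal design (Kiefer and Wolfowitz, 1960). Finally, we show that the relaxation loses nothing.

\medskip\noindent\textbf{Step 1: upper bound.}
For a point $\xi=(a,b,\eta)\in\RR^2\times\RR^2$, define
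\[
D_j(\xi)=\eta_j(\sqrt\Inf\,g_j-\eta_j),\qquad D=D_1+D_2.
\]
For $\lambda>1+\kappa_*$, completing the square gives
\begin{equation}\label{eq:square}
\eta^\T\Gamma\eta+\lambda D=\lambda\sqrt\Inf\,\eta^\T g-\eta^\T(\lambda\Id-\Gamma)\eta\le\Inf\,\frac{\lambda^2}4g^\T(\lambda\Id-\Gamma)^{-1}g .
\end{equation}
In any configuration, \eqref{eq:def} gives $E_G\eta_j^2=Q_j^\T R_j^{-1}Q_j=E_G(\sqrt\Inf\,g_j\eta_j)$, so $E_GD=0$. Averaging \eqref{eq:square} over $G$ proves $\Delta_\rho(\mathcal D)\le K(\rho)$.

We record two further bounds. Take $\eta=\sqrt\Inf\,g$ or $\eta=\sqrt\Inf\,(g_1,0)^\T$ in \eqref{eq:square}, and take $\lambda=2(1+\kappa_*)$ in \eqref{eq:K}. This gives
\begin{equation}\label{eq:sandwich}
\sup_{a,b}\max\{g_1^2,(1-\kappa_*)\|g\|^2\}\le K(\rho)\le(1+\kappa_*)\sup_{a,b}\|g\|^2 .
\end{equation}
Since $g_2(a,b)=g_1(b,a)$, Lemma \ref{lem:g} shows that $K(\rho)$ is finite. If $g\equiv0$ there is nothing more to prove, so assume otherwise.

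\medskip\noindent\textbf{Step 2: the relaxed problem.}
Let $K_0$ be the supremum of $\int\eta^\T\Gamma\eta\,d\mu/\int\Inf\,d\mu$ over probability measures $\mu$ on $\RR^4$ with at most two support points and $\int D\,d\mu=0$. By \eqref{eq:square}, $K_0\le K(\rho)$. We show that equality holds.

Put $Y=\eta^\T\Gamma\eta-K_0\Inf$. If $D(\xi)=0$, then $Y(\xi)\le0$. Since $g\not\equiv0$, the function $D$ takes both signs. If $D(\xi)>0>D(\xi')$, the measure with weights proportional to $-D(\xi')$ at $\xi$ and $D(\xi)$ at $\xi'$ is feasible. Hence
\[
-Y(\xi')/D(\xi')\le-Y(\xi)/D(\xi).
\]
Choose a real $\lambda$ between the supremum of the left side and the infimum of the right side. Then $Y+\lambda D\le0$ everywhere, that is,
\[
\lambda\sqrt\Inf\,\eta^\T g-\eta^\T(\lambda\Id-\Gamma)\eta\le K_0\Inf\qquad\text{for all }a,b,\eta .
\]
Taking $a=b=0$ and letting $\eta$ grow along the top eigenvector of $\Gamma$ shows that $\lambda\ge1+\kappa_*$. The inequality remains true if the matrix $\lambda\Id-\Gamma$ is replaced by $\lambda'\Id-\Gamma$ with $\lambda'>\lambda$. Maximizing over $\eta$ then gives $(\lambda^2/4)g^\T(\lambda'\Id-\Gamma)^{-1}g\le K_0$. Thus $K(\rho)\le(\lambda'/\lambda)^2K_0$, and letting $\lambda'\downarrow\lambda$ proves $K_0=K(\rho)$.

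\medskip\noindent\textbf{Step 3: construction of designs.}
Let $\mu$ be feasible in Step 2, with a positive ratio. Average it with its image under $(a,b,\eta_1,\eta_2)\mapsto(b,a,\eta_2,\eta_1)$. The new measure, still called $\mu$, has the same ratio and at most four support points. It satisfies $\int D_j\,d\mu=0$ and $\int\eta_j^2\,d\mu>0$ for $j=1,2$ separately.

Let $e_1,\dots,e_5$ be the standard basis of $\RR^5$, and take $\beta_1=e_2$ and $\beta_2=e_3$. To each support point of $\mu$, attach the covariate vector
\[
x=\big(1,\ a,\ b,\ \eta_1/\sqrt{w(a)},\ \eta_2/\sqrt{w(b)}\big)^\T
\]
with the same weight. For large $T$, add the following eight points, each with weight $e^T$:
\[
\mathcal A_1=e_1+Te_3+\{0,e_2,e_3,e_5\},\qquad\mathcal A_2=e_1+Te_2+\{0,e_2,e_3,e_4\}.
\]
These points span $\RR^5$. Neither $\eta$ nor $\Delta_\rho$ in \eqref{eq:def} changes when all weights are rescaled, so we leave the weights unnormalized. The purpose of $\mathcal A_1$ is to determine $\beta_1$ in all directions except $e_4$, while carrying almost no information about $\beta_2$ or $\rho$.

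To verify this, let $\Sigma_\rho$ be the latent $2\times2$ correlation matrix. The ratio $P_r/f$ is the integral of $\exp\{z^\T\Sigma_\rho^{-1}(a,b)^\T-z^\T\Sigma_\rho^{-1}z/2\}$ over a quadrant. Restricting the integral to a square of side $(1+|a|+|b|)^{-1}$ at the origin gives
\[
\Inf=f\sum_r f/P_r\le C_\rho(1+|a|+|b|)^2e^{-\max(a^2,b^2)/2}.
\]
The functions $g$ and $w$ are bounded. Hence the contributions of the eight added points to $R$, $Q_1$ and $Q_2$ tend to zero as $T\to\infty$. The contribution of $\mathcal A_2$ to $R_1$ also tends to zero, because $w(a)\le CTe^{-T^2/2}$ there.

On $\mathcal A_1$ we have $a\in\{0,1\}$ and $x^\T e_4=0$. The contribution of $\mathcal A_1$ to $R_1$ thus annihilates $e_4$, and its smallest eigenvalue on $e_4^\perp$ is at least $ce^T/T^2\to\infty$. The remaining part of $R_1$ converges, and its $(4,4)$ entry tends to $\int\eta_1^2\,d\mu$. Block inversion gives $R_1^{-1}\to e_4e_4^\T/\int\eta_1^2\,d\mu$. Therefore
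\[
R_1^{-1}Q_1\to e_4\,\frac{\int\sqrt\Inf\,g_1\eta_1\,d\mu}{\int\eta_1^2\,d\mu}=e_4,
\]
since $\int D_1\,d\mu=0$. In the same way, $R_2^{-1}Q_2\to e_5$.

At each original support point, the vector $\eta$ defined by \eqref{eq:def} thus converges to the prescribed one. The added points contribute a nonnegative amount to the numerator of $\Delta_\rho$. So
\[
\liminf_{T\to\infty}\Delta_\rho\ge\frac{\int\eta^\T\Gamma\eta\,d\mu}{\int\Inf\,d\mu}.
\]
By Step 2, the right side can be made arbitrarily close to $K(\rho)$. \qed

\subsection{Proof of Theorem \ref{thm:size}}

Inequality \eqref{eq:explicit} follows from \eqref{eq:sandwich} and \eqref{eq:gsup}. Recoding the second outcome maps $(\rho,\beta_2)$ to $(-\rho,-\beta_2)$ and preserves $\Delta_\rho$. Hence $K$ is even, by Theorem \ref{thm:exact}.

Put $t=(b-\rho a)/s$ and $t'=(a-\rho b)/s=sa-\rho t$. Then $g_2$ is the same function of $(b,t')$ as $g_1$ is of $(a,t)$, and
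\begin{equation}\label{eq:radius}
a^2+t^2=b^2+t'^2 .
\end{equation}
We use the notation $h_\pm,x_\pm,W$ of Lemma \ref{lem:g}.

\medskip\noindent\textbf{Continuity.}
By Theorem \ref{thm:exact}, $K$ is a supremum of continuous functions of $\rho$. Now write $\lambda=1+\kappa_*+u$ in \eqref{eq:K}. By \eqref{eq:radius} and the first bound in \eqref{eq:gtail}, $g\to0$ as $\|(a,b)\|\to\infty$, locally uniformly in $\rho$. For each $u>0$, the inner supremum in \eqref{eq:K} is therefore continuous in $\rho$. So $K$ is also an infimum of continuous functions, and hence is continuous.

\medskip\noindent\textbf{The limit at zero.}
Consider any sequence $(\rho,a,b)$ with $\rho\downarrow0$. If $a^2+t^2\to\infty$, the first bound in \eqref{eq:gtail} and \eqref{eq:radius} give $\|g\|=o(\rho)$. If $a^2+t^2$ is bounded, then $t-b\to0$, and \eqref{eq:envelope} gives
\[
h_+-h_-=\rho h'(a)h(t)+O(\rho^2),\qquad W=\frac{h(a)}{\Phi(t)\Phi(-t)}+o(1).
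\]
By \eqref{eq:gform}, $g_1^2/\rho^2=\{h'(a)/h(a)\}^2w(b)+o(1)$, and the analogous formula holds for $g_2$. Passing to subsequences of near-maximizers shows that $\sup_{a,b}\|g\|^2/\rho^2\to c_0$. By \eqref{eq:sandwich}, $K(\rho)/\rho^2\to c_0$.

\medskip\noindent\textbf{The limit at one.}
Consider any sequence with $\rho\uparrow1$. If $a^2+t^2\to\infty$, then $s\|g\|^2\to0$. For $g_1$, this follows from the third bound in \eqref{eq:gtail} when $|t|\to\infty$, and from the second when $t$ is bounded. For $g_2$, use \eqref{eq:radius}.

Suppose instead that $(a,t)\to(a_0,t_0)$. Then $(b,t')\to(a_0,-t_0)$ and $\kappa\to1$. In \eqref{eq:hint}, the integral over $(0,\infty)$ stays bounded away from zero. In the other integral, substitute $x=v/\gamma$. Dominated convergence gives
\[
\gamma\int_{-\infty}^0\varphi\to\int_{-\infty}^0\frac{\Phi(t_0+v)}{\Phi(t_0)}\,dv=\frac{\Psi(t_0)}{\Phi(t_0)}.
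\]
Treating $h_-$ in the same way, we find
\begin{equation}\label{eq:edge}
sh_\pm\to\frac{\Phi(\pm t_0)}{\Psi(\pm t_0)},\qquad\sqrt s\,g\to\frac{J(t_0)}{\sqrt{h(a_0)}}\,(1,-1)^\T,
\end{equation}
because $J$ is odd. Taking $a_0=0$ and using \eqref{eq:sandwich} gives $\liminf sK(\rho)\ge c_1$.

For the upper bound, fix $\lambda>2$. The function maximized in \eqref{eq:K} equals
\[
\frac{\lambda^2}8\Big\{\frac{(g_1+g_2)^2}{\lambda-1-\kappa}+\frac{(g_1-g_2)^2}{\lambda-1+\kappa}\Big\}.
\]
After multiplication by $s$, it tends to zero along sequences of the first kind. Along sequences of the second kind it tends to $\lambda J(t_0)^2/\{2h(a_0)\}\le\lambda c_1/2$. Hence $\limsup sK(\rho)\le\lambda c_1/2$, and we let $\lambda\downarrow2$.

\medskip\noindent\textbf{The order.}
Both limits are finite by \eqref{eq:explicit}. They are positive because $h$ is not constant and $J(1)\ne0$. For fixed $\rho>0$, $\Lambda(a,0)\to\infty$ as $a\to\infty$. So $g_1\not\equiv0$, and $K(\rho)>0$ by \eqref{eq:sandwich}. Continuity now gives the two-sided bound on $sK(\rho)/\rho^2$. \qed

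\subsection{Proofs of Corollary \ref{cor} and Remark \ref{rem}}

By Theorem \ref{thm:second} applied to the pair, $\hat\sigma_{jk}\to\rho$ in probability, and the widened interval has coverage
\[
2\Phi\{z_\alpha k_0(\rho)(1+\Delta_{jk})^{-1/2}\}-1+o(1).
\]
Theorem \ref{thm:exact} gives $\Delta_{jk}\le K(\rho)$ for every $n$. Conversely, fix a configuration $\mathcal D$, and choose rows $x_i$ in the support of $G$ with frequencies converging to $G$. With fixed Gaussian priors on the coefficients and a uniform prior on the correlation, all assumptions hold and $\Delta_{jk}\to\Delta_\rho(\mathcal D)$. This limit can be arbitrarily close to $K(\rho)$. Both claims of the corollary follow, the first by taking $k_0\equiv1$.

In Remark \ref{rem} we have $a=0$ and $t=1+u/s$. Note that $\Inf=\phi(a)\phi(t)^2W/s^2$. At $u=0$, \eqref{eq:edge} gives $\Inf\asymp s^{-3}$ and $|g_1|\asymp s^{-1/2}$. At $u=\pm1$, \eqref{eq:envelope} gives $W\le Cs^{-2}/\Phi(-|t|)$. Thus $\Inf\le Cs^{-5}\phi(t)$ there, which is exponentially small, while $g_1=O(s^{-1/2})$.

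Since $R_1=(2/\pi)\,\mathrm{diag}(1,2/3)$, we obtain $R\asymp s^{-3}$, and $|\eta_1|\asymp s^{-2}$ at all three design points. At $u=1$, $\kappa^2\to\Phi(-1)/\Phi(1)<1$, so $\eta^\T\Gamma\eta\ge(1-\kappa^2)\eta_1^2\ge cs^{-4}$. Hence $\Delta_\rho\ge c/s$ for $\rho$ near one. \qed

\section{Auxiliary results}\label{s:aux}

\begin{lemma}\label{lem:h}
Let $h_0=h(0)=(8/\pi)^{1/2}$. The function $h$ is even, convex and $1$-Lipschitz, and $h(x)\ge\max(h_0,|x|)$. Moreover,
\[
w\le2/\pi,\qquad|(1/h)'|\le(2\pi e)^{-1/2}\log2,\qquad|\kappa(a,b)|\le|\kappa(0,0)|=\kappa_* .
\]
\end{lemma}

\begin{proof}
The properties of $h$ follow from $h(x)=m(x)+m(-x)$, Sampford's inequalities, and $m(-x)>x$. The function $w$ is even, and $(\log w)''=-2-m'(x)-m'(-x)<0$. Hence $w\le w(0)=2/\pi$.

Plackett's identity gives
\[
\Phi(x)\Phi(-x)=\int_0^1\phi_v(x,x)\,dv,\qquad\phi_v(x,x)=\frac{e^{-x^2/(1+v)}}{2\pi\sqrt{1-v^2}}.
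\]
Substituting $v=(1-y^2)/(1+y^2)$ yields the representation of Owen (1956), in the form
\[
\frac1{h(x)}=\sqrt{\frac2\pi}\int_0^1\frac{e^{-x^2y^2/2}}{1+y^2}\,dy.
\]
Differentiate, and use $|x|y^2e^{-x^2y^2/2}\le ye^{-1/2}$, to obtain the bound on $(1/h)'$.

The covariance of the two binary outcomes is $\int_0^\rho\phi_v(a,b)\,dv$. Since $2|ab|\le a^2+b^2$, we have $\phi_v(a,b)^2\le\phi_{|v|}(a,a)\phi_{|v|}(b,b)$. The Cauchy--Schwarz inequality gives
\[
\kappa^2\le\prod_{x=a,b}\frac{\int_0^{|\rho|}\phi_v(x,x)\,dv}{\int_0^1\phi_v(x,x)\,dv}.
\]
The weight $e^{-x^2/(1+v)}$ is nondecreasing in $v$. Each factor is therefore at most its value $\kappa_*$ at $x=0$, and equality holds throughout when $a=b=0$.
\end{proof}

The next lemma controls $g$ on the whole plane, including regions where cell probabilities are arbitrarily small.

\begin{lemma}\label{lem:g}
Let $t=(b-\rho a)/s$, $\Phi_\pm=\Phi(\pm t)$ and $x_\pm=a\pm\gamma m(\pm t)$. Put
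\[
h_\pm=\phi(a)\Phi_\pm\Big(\frac1{P_{+\pm}}+\frac1{P_{-\pm}}\Big),\qquad W=\frac{h_+}{\Phi_+}+\frac{h_-}{\Phi_-}.
\]
Then, for all $a,b\in\RR$ and $|\rho|<1$,
\begin{gather}
g_1=(h_+-h_-)/\sqrt{h(a)W},\label{eq:gform}\\
0\le h_\pm-h(x_\pm)\le h_0(1/s-1),\label{eq:envelope}\\
|g_1|\le\min\{|\gamma|/3,(|\gamma|/2)^{1/2}\}+s^{-1/2}-1,\label{eq:gsup}\\
g_1^2\le\min\Big\{\frac{4\gamma^2w(t)}{h_0h(a)},\ \frac{2|\gamma|h(t)}{h(a)},\ \frac{32|\gamma|\phi(t)}{h_0}\Big\}.\label{eq:gtail}
\end{gather}
\end{lemma}

\begin{proof}
We have $\partial_aP_{+\pm}=-\partial_aP_{-\pm}=\phi(a)\Phi_\pm$. Hence $\partial_a\Lambda=h_+-h_-$. Since $S=W/\phi(a)$ and $w=\phi h$, this proves \eqref{eq:gform}.

Conditioning on the first latent variable gives
\begin{equation}\label{eq:hint}
h_+=\Big(\int_0^\infty\varphi\Big)^{-1}+\Big(\int_{-\infty}^0\varphi\Big)^{-1},\qquad\varphi(x)=e^{ax-x^2/2}\,\frac{\Phi(t+\gamma x)}{\Phi(t)}.
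\end{equation}
Because $-1<(\log\Phi)''<0$ and $1+\gamma^2=s^{-2}$,
\[
e^{x_+x-x^2/(2s^2)}\le\varphi(x)\le e^{x_+x-x^2/2}.
\]
Integrating gives $h(x_+)\le h_+\le h(sx_+)/s$. By convexity, $h(sx_+)\le sh(x_+)+(1-s)h_0$. This proves \eqref{eq:envelope} for $h_+$. The case of $h_-$ follows on replacing $(a,t)$ by $(-a,-t)$.

To prove \eqref{eq:gsup}, write $\epsilon_\pm=h_\pm-h(x_\pm)$. Then $|g_1|\le T_1+T_2$, where
\[
T_1=\frac{|h(x_+)-h(x_-)|}{\sqrt{h(a)W}},\qquad T_2=\frac{|\epsilon_+-\epsilon_-|}{\sqrt{h(a)W}} .
\]
Since $\Phi_++\Phi_-=1$, the Cauchy--Schwarz inequality gives $\sqrt W\ge\sqrt{h_+}+\sqrt{h_-}$. Also $h_\pm\ge h_0+\epsilon_\pm$. Hence
\[
T_2\le\big|\sqrt{1+\epsilon_+/h_0}-\sqrt{1+\epsilon_-/h_0}\big|\le s^{-1/2}-1 .
\]
For $T_1$, add and subtract $h(a)$ in the numerator, and use $W\ge\sum_\pm h(x_\pm)/\Phi_\pm$. The Cauchy--Schwarz inequality gives
\[
T_1^2\le\sum_\pm\Phi_\pm\,|h(x_\pm)-h(a)|\,\Big|\frac1{h(x_\pm)}-\frac1{h(a)}\Big| .
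\]
By the definition of $x_\pm$,
\[
\sum_\pm\Phi_\pm(x_\pm-a)^2=\gamma^2w(t),\qquad\sum_\pm\Phi_\pm|x_\pm-a|=2|\gamma|\phi(t).
\]
Lemma \ref{lem:h} now yields both
\[
T_1^2\le\frac{\log2}{\sqrt{2\pi e}}\cdot\frac2\pi\gamma^2\le\frac{\gamma^2}9\qquad\text{and}\qquad T_1^2\le\frac{2|\gamma|\phi(0)}{h_0}=\frac{|\gamma|}2 .
\]
This proves \eqref{eq:gsup}.

Finally, $x_+-x_-=\gamma h(t)$ and $1/s-1\le|\gamma|$. So \eqref{eq:envelope} gives $|h_+-h_-|\le2|\gamma|h(t)$. The first two bounds in \eqref{eq:gtail} follow from $W\ge h_0/(\Phi_+\Phi_-)$ and $W\ge|h_+-h_-|$. For the third, take $t\ge0$ by symmetry. Then $\max(|a|,|x_-|)\ge|\gamma|m(-t)/2\ge|\gamma|h(t)/4$, and so
\[
h(a)W\ge\frac{h(a)h(x_-)}{\Phi_-}\ge\frac{h_0|\gamma|h(t)}{4\Phi_-}.
\]
Together with $h(t)\Phi_-\le2\phi(t)$, this gives the third bound.
\end{proof}

\begin{lemma}\label{lem:laplace}
For the pair $(j,k)$, let $\nu_i^*=(x_i^\T\beta_j^*,x_i^\T\beta_k^*,0,0)$. Suppose that Assumptions \ref{as:1} and \ref{as:2} hold, that $\log q=o(n)$, and that $\max_{i,j,k}\|\hat\nu_i-\nu_i^*\|=o_P(1)$. Then the conclusions of Theorem \ref{thm:second}(a) hold. In addition, uniformly over pairs,
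\begin{equation}\label{eq:score}
\sqrt n(\hat\sigma_{jk}-\sigma_{jk}^*)=\{1+o_P(1)\}\frac{L_{jk}'(\sigma_{jk}^*)}{\sqrt nR_{jk}}+o_P(1).
\end{equation}
\end{lemma}

\begin{proof}
Drop the subscripts $j,k$. Whenever we replace an average of bounded independent variables by its mean, the error is $o_P(1)$ uniformly over pairs. This follows from Hoeffding's inequality and $\log q=o(n)$.

The function $\tilde P_r$ is continuous on the compact set $[-1,1]\times[-M-1,M+1]^2\times[0,1]^2$. On the part where $|\sigma|\le1-1/(2M)$, it is smooth and bounded away from zero. Consequently $c\le R\le C$,
\[
L'(\sigma^*)/n=o_P(1),\qquad L''(\sigma^*)/n=-R+o_P(1),
\]
and, with probability tending to one, $|L'''|\le Cn$ within $1/(2M)$ of $\sigma^*$. We can thus fix $\delta\in(0,1/(2M))$ such that, with probability tending to one, $L''\le-nR/2$ and $\Pi\le2\Pi(\sigma^*)$ on $|\sigma-\sigma^*|\le\delta$ for all pairs. On that interval $L$ has a unique maximizer $\tilde\sigma=\sigma^*+o_P(1)$, and
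\begin{equation}\label{eq:root}
\tilde\sigma-\sigma^*=\{1+o_P(1)\}L'(\sigma^*)/(nR).
\end{equation}

The log-likelihood need not be uniformly continuous near $\sigma=\pm1$. We therefore use the standard bound $\log x\le2(\sqrt x-1)$ and the uniform continuity of $\tilde P_r^{1/2}$. Uniformly in $\sigma$,
\[
\frac{L(\sigma)-L(\sigma^*)}n\le\frac2n\sum_i\Big[\Big\{\frac{\tilde P_{r_i}(\sigma,\nu_i^*)}{\tilde P_{r_i}(\sigma^*,\nu_i^*)}\Big\}^{1/2}-1\Big]+o_P(1).
\]
The summands are bounded and equicontinuous in $\sigma$. By a finite net argument, the right side is uniformly within $o_P(1)$ of
\[
-\frac1n\sum_i\sum_r\big\{\tilde P_r(\sigma,\nu_i^*)^{1/2}-\tilde P_r(\sigma^*,\nu_i^*)^{1/2}\big\}^2 .
\]
The derivative $\partial_\rho P_{++}=f$ is positive everywhere and bounded below near $\sigma^*$. Hence the last expression is at most $-c$ for $|\sigma-\sigma^*|>\delta$.

Choose events of probability tending to one on which all the $o_P(1)$ terms above are bounded by a deterministic null sequence. Take any sequence of pairs and of data sets in these events. In the variable $v=\sqrt{nR}(\sigma-\tilde\sigma)$, the function
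\[
e^{L(\sigma)-L(\tilde\sigma)}\,\Pi(\sigma)/\Pi(\sigma^*)
\]
tends pointwise to $e^{-v^2/2}$. It is at most $2e^{-v^2/4}$ where $|\sigma-\sigma^*|\le\delta$. Its integral against $1+v^2$ over the remaining region is at most $Cn^{3/2}e^{-cn}$, because $\Pi$ is a probability density.

By dominated convergence, the posterior density $\pi_n$ of $v$ satisfies $\int(1+v^2)|\pi_n-\phi|\,dv\to0$. The sequence was arbitrary, so this convergence is uniform over pairs. It gives $\sqrt n(\hat\sigma-\tilde\sigma)\to0$, $nR\hat s^2\to1$ and the $L^1$ approximation. Combining the first of these with \eqref{eq:root} proves \eqref{eq:score}.
\end{proof}

\end{document}
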